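\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cM}{\mathfrak{M}}
\newcommand{\ccr}{\mathfrak{r}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Goodness-of-fit tests on manifolds:\\ A proof from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shapiro, Xie and Zhang on fitting a
noisy observation to a $\C^2$ manifold by least squares. The theorem says
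that the fit is unique with probability tending to one, that the fit and the
residual are asymptotically normal, and that the test statistic has a
noncentral $\chi^2$ limit. We deduce all of this from one elementary
inequality, which compares an optimal fit with the fit to the tangent plane
at an arbitrary base point. Placing the base point at a second optimal fit
gives uniqueness, and placing it at the true value gives the limit laws. The
argument needs no Lagrange multipliers, implicit functions, normal bundle,
Hessian or matrix inversion. It also covers nested models and gives an
explicit error bound.
\end{abstract}

\section{Introduction}

The residual sum of squares is the usual measure of how well a model
describes data. When the model is a linear space and the noise is Gaussian,
the residual is an orthogonal projection of a Gaussian vector, and the
$\chi^2$ distribution appears at once. The main theorem of Shapiro, Xie and
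Zhang \cite[Theorem III.1]{sxz}, which builds on \cite{sha1986,ste1985},
shows that the same picture holds asymptotically when the model is a smooth
manifold. They use it to select the rank of a matrix, the number of signal
sources, and other model orders.

The difficulty in this theorem is geometric. One has to show that an
observation $y$ near the true value has exactly one nearest point on the
manifold, and that this point is an affine function of $y$ to first order.
The proof in \cite{sxz} localizes the minimizers by a consistency theorem,
introduces Lagrange multipliers, applies the Implicit Function Theorem to the
optimality system, and inverts its bordered Jacobian matrix.

In this paper, we obtain both facts from a single estimate. If $x$ is a
nearest point to $y$, $z$ is any nearby point of the manifold, and $P_z$ is
the orthogonal projection onto the tangent space at $z$, then
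\[
 \|x-z-P_z(y-z)\|\le 2K\,\|y-z\|\,\|x-z\|,
\]
where $K$ is a constant. When $z$ is the true value, this is the required
expansion. When $z$ is another nearest point, the term $P_z(y-z)$ vanishes
and the inequality forces $x=z$. Its proof uses only that a continuous
function attains its minimum on a compact set, that the gradient vanishes at
an unconstrained minimum, and first-order Taylor's formula.

The two geometric facts themselves are well known. The nearest point map of a
$\C^2$ manifold is locally well defined and differentiable, and its
derivative on the manifold is the tangent projection (see
\cite{foote,dudek,lewis,leob}). Quoting this and applying the delta method
would prove the theorem, but would leave the work inside the citation. The
usual proof sets up coordinates on the normal bundle, inverts the map
$(x,v)\mapsto x+v$ by the Inverse Function Theorem, and then identifies the
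inverse with the nearest point (e.g., \cite[Proposition 3.3]{andersson}, and
recently \cite[Fact 3.24]{josz}). Alternatively, one can treat the two facts
separately. Uniqueness then comes from convexity of the objective in local
coordinates, or from a quadratic inequality as in \cite{fed59,sha1994}, and
the limit law from a second argument, such as Chernoff's approximation of the
model by a cone \cite{chernoff}. Our proof needs neither the inversion nor a
separate argument for uniqueness.

The closest idea comes from numerical analysis. The point $z+P_z(y-z)$ is the
Gauss--Newton prediction from $z$. We split its error into a Taylor remainder
and a term proportional to the residual, as in the classical convergence
analysis of that method \cite[Section 10.2]{dennis}; estimates of this kind
are also known to isolate stationary points \cite{ferreira}. That analysis
takes place in the parameter space and requires bounds on the pseudoinverse
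of a Jacobian. Our contribution is to carry it out in the observation space
by means of a retraction, which removes those bounds, and to draw the whole
theorem from it by varying the base point.

Section \ref{sec-back} fixes the geometric setting. Section \ref{sec-test}
states the inequality and the limit theorems, Section \ref{sec-ex} works out
two examples, and Section \ref{sec-concl} concludes.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
of a matrix, $I_m$ for the identity matrix, and $\Rightarrow$ for convergence
in distribution. By $\chi^2_k(\delta)$ we denote the law of $\|U\|^2$, where
$U\sim\N(\mu,I_k)$ and $\|\mu\|^2=\delta$. The proofs are collected in the
Appendix.

\section{Background}\label{sec-back}

Given a set $\cM\subset\bbr^m$ and a point $y\in\bbr^m$, we study the least
squares problem
\begin{equation}\label{ls}
 \min_{x\in\cM}\|y-x\|^2 .
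\end{equation}
We assume only that $\cM$ is a smooth manifold near one point $x_0\in\cM$,
in the usual sense recalled below (e.g., \cite[Definition 2]{leob}). The set
$\cM$ need not be closed, so existence of a solution also has to be proved.

\begin{definition}[Smooth manifold]\label{def-man}
The set $\cM$ is a \emph{smooth manifold of dimension $\ccr$ near $x_0$} if
there is a $\C^2$ diffeomorphism $\Phi$, from an open neighborhood $\W$ of
$x_0$ onto an open ball $\V\subset\bbr^m$ centered at the origin, such that
\[
 \Phi(\cM\cap\W)=(\bbr^{\ccr}\times\{0\})\cap\V .
\]
For $z\in\cM\cap\W$, the \emph{tangent space} $\T_\cM(z)$ is the
$\ccr$-dimensional linear space of velocities at $z$ of differentiable curves
in $\cM$. The orthogonal projection matrix onto it is $P_z$, and
$P:=P_{x_0}$.
\end{definition}

Let $\Pi$ set the last $m-\ccr$ coordinates to zero, and put
$R:=\Phi^{-1}\circ\Pi\circ\Phi$. This $\C^2$ map is a \emph{retraction}:
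\begin{equation}\label{retr}
 R(\W)\subset\cM,\qquad R(z)=z\ \text{ for } z\in\cM\cap\W .
\end{equation}
Let $J(\cdot)$ be its $m\times m$ Jacobian matrix, and let $z\in\cM\cap\W$.
Since $R$ sends lines through $z$ to curves in $\cM$, the range of $J(z)$
lies in $\T_\cM(z)$. Since $R$ fixes curves in $\cM$, the matrix $J(z)$ fixes
tangent vectors, that is, $J(z)P_z=P_z$. We record these two facts as
\begin{equation}\label{jac}
 (I_m-P_z)J(z)=0,\qquad P_zJ(z)^\top=P_z .
\end{equation}

Choose a closed ball $B\subset\W$ with center $x_0$ and radius $2\eta>0$. As
$R$ is $\C^2$, there is a constant $K$ such that
\begin{equation}\label{lip}
 \|J(w)-J(w')\|\le K\|w-w'\|,\qquad w,w'\in B .
\end{equation}
Shrinking the ball, we may assume that $6K\eta<1$. We call $z\in\cM\cap B$ a
\emph{stationary point} of \eqref{ls} if $P_z(y-z)=0$.

\begin{remark}
Describing a manifold by a retraction is a standard device (cf.
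\cite[Section 3.1.20]{fed69}). The map $R$ is read off from an arbitrary
chart and carries no information about distances. In general it is not the
nearest point map, and $J(z)$ is not symmetric.
\end{remark}

\section{Test statistics on manifolds}\label{sec-test}

We work with the model of \cite{sxz}, in which the observation is
\begin{equation}\label{model}
 \hat y=x_0+N^{-1/2}\gamma+\varepsilon .
\end{equation}
Here $\gamma\in\bbr^m$ is a fixed drift. The noise $\varepsilon$ has
independent components, and $N^{1/2}\varepsilon_i\Rightarrow\N(0,\sigma^2)$
as $N\to\infty$ for each $i$, where $\sigma^2>0$. For a consistent estimator
$\hat\sigma^2$ of $\sigma^2$, the test statistic is
\[
 T_N:=N\hat\sigma^{-2}\inf_{x\in\cM}\|\hat y-x\|^2 .
\]

\subsection{The inequality and the limit theorem}

We begin with the deterministic estimate. The ball $B$ and the constants
$\eta$ and $K$ are those of Section \ref{sec-back}.

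\begin{proposition}\label{pr-main}
Let $\|y-x_0\|\le\eta$. Then problem \eqref{ls} has an optimal solution.
Every optimal solution $x$ lies in $B$ and satisfies, for all
$z\in\cM\cap B$,
\begin{equation}\label{key}
 \|x-z-P_z(y-z)\|\le 2K\,\|y-z\|\,\|x-z\| .
\end{equation}
\end{proposition}

Taking $z$ to be a stationary point, and then $z=x_0$, gives the following.
Part (a) includes \cite[Proposition III.1]{sxz}.

\begin{corollary}\label{cor-main}
Let $\|y-x_0\|\le\eta$. Then: {\rm (a)} problem \eqref{ls} has exactly one
optimal solution $x$, which is also its only stationary point in $B$;
{\rm (b)} this solution satisfies
\begin{equation}\label{lin}
 \|x-x_0-P(y-x_0)\|\le 4K\|y-x_0\|^2 .
\end{equation}
\end{corollary}

We can now state the main result, with the hypotheses and conclusions it has
in \cite[Theorem III.1]{sxz}.

\begin{theorem}[Shapiro, Xie and Zhang]\label{th-main}
Let $\cM$ be a smooth manifold of dimension $\ccr$ near $x_0\in\cM$, and let
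$\hat y$ follow \eqref{model}. Then, as $N\to\infty$:
\begin{itemize}
\item[\rm (i)] The probability that problem \eqref{ls} with $y=\hat y$ has
exactly one optimal solution $\hat x$ tends to one.
\item[\rm (ii)] $T_N\Rightarrow\chi^2_{m-\ccr}(\delta)$, where
$\delta=\sigma^{-2}\|(I_m-P)\gamma\|^2$.
\item[\rm (iii)] $N^{1/2}(\hat x-x_0)\Rightarrow\N(P\gamma,\sigma^2P)$.
\item[\rm (iv)] The residual $e=\hat y-\hat x$ satisfies
\[
 N^{1/2}e\Rightarrow\N\big((I_m-P)\gamma,\;\sigma^2(I_m-P)\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
On the ball $\|y-x_0\|\le\eta$ the solution is a bounded function of $y$ with
closed graph, hence continuous. For $\hat y$ outside this ball, $\hat x$ may
be defined in any measurable way without affecting the limits.
\end{remark}

\begin{remark}
Second derivatives enter only through \eqref{lip}. The proofs therefore hold
unchanged when $\Phi$ and $\Phi^{-1}$ merely have locally Lipschitz first
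derivatives, in which case the Lagrange system used in \cite{sxz} need not be
differentiable. Local uniqueness of the nearest point is known at this level
of regularity \cite{fed59,dudek}.
\end{remark}

\subsection{Nested models}

Let $\cM'\subset\cM$ be a smaller model containing $x_0$, with statistic
\[
 T'_N:=N\sigma^{-2}\inf_{x\in\cM'}\|\hat y-x\|^2 .
\]
Applying \eqref{lin} to both models gives \cite[Theorem III.2]{sxz} (cf.
\cite{ste1985}). The result and its proof are the same if $\hat\sigma$
replaces $\sigma$ in $T'_N$.

\begin{theorem}\label{th-nest}
In the setting of Theorem \ref{th-main}, let $\cM'\subset\cM$ be a smooth
manifold of dimension $\ccr'$ near $x_0\in\cM'$. Let $P'$ be the orthogonal
projection onto $\T_{\cM'}(x_0)$, and put
$\delta'=\sigma^{-2}\|(I_m-P')\gamma\|^2$. Then:
\begin{itemize}
\item[\rm (i)] $T'_N\Rightarrow\chi^2_{m-\ccr'}(\delta')$.
\item[\rm (ii)] $T'_N-T_N\Rightarrow\chi^2_{\ccr-\ccr'}(\delta'-\delta)$.
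\item[\rm (iii)] The pair $(T'_N-T_N,\,T_N)$ converges in distribution to a
pair of independent random variables.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec-ex}

The following examples show what $R$ and $K$ look like in practice. They are
not used in the proofs.

\subsection{Low-rank matrices}

Let $\cM$ consist of the $n_1\times n_2$ matrices of rank $r$. After
permuting rows and columns, the leading $r\times r$ block $X_{11}$ is
nonsingular for all $X$ near the true matrix. Such an $X$ has rank $r$
exactly when $X_{22}-X_{21}X_{11}^{-1}X_{12}=0$. Using this Schur complement
as a coordinate in place of $X_{22}$ gives
\[
 R\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}
 =\begin{pmatrix}X_{11}&X_{12}\\
 X_{21}&X_{21}X_{11}^{-1}X_{12}\end{pmatrix}.
\]
Thus $R$ is a rational map, unlike the nearest point map, which is a
truncated singular value decomposition. For a fully observed matrix, the
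limit of $T_N$ has $(n_1-r)(n_2-r)$ degrees of freedom.

\subsection{Graphs}

Let $\cM$ be the graph of a map $f:\bbr^{\ccr}\to\bbr^{m-\ccr}$ whose
Jacobian is Lipschitz with constant $K>0$. Then $R(u,v)=(u,f(u))$ satisfies
\eqref{lip} on all of $\bbr^m$. The proof of Proposition \ref{pr-main} does
not use the condition $6K\eta<1$, so $B$ can be arbitrarily large, and
\eqref{key} holds for all $y\in\bbr^m$ and $z\in\cM$. Hence any stationary
point $z$ with $\|y-z\|<1/(2K)$ is the unique global solution.

This threshold is within a factor of two of the best possible. For
$f(u)=Ku^2/2$ and $y=(0,b)$, the objective is
$b^2+(1-Kb)u^2+K^2u^4/4$, so the origin is stationary but is not optimal once
$b>1/K$.

\section{Conclusions}\label{sec-concl}

Uniqueness of the least squares fit on a manifold and its asymptotic
linearity are the same estimate, read at two different base points. Once that
estimate is written in terms of a retraction, the limit theory of \cite{sxz}
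follows from first-order calculus and Slutsky's theorem. The estimate also
bounds the difference between the scaled residual and its linear counterpart
by an explicit quantity of order $N^{-1/2}$; see \eqref{err} below.

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{pr-main}.}
By \eqref{retr}, the set $\cM\cap B=\{w\in B:R(w)=w\}$ is compact. Points
outside $B$ are at distance greater than $\eta$ from $y$, hence farther from
$y$ than $x_0$ is. So the minimum in \eqref{ls} is attained, and only in $B$.

Let $x$ be an optimal solution and $z\in\cM\cap B$. Put $e=y-x$ and $h=x-z$.
Optimality and the triangle inequality give
\begin{equation}\label{crude}
 \|e\|\le\|y-z\|,\qquad \|h\|\le2\|y-z\| .
\end{equation}
The function $w\mapsto\|y-R(w)\|^2$ on the open set $\W$ is smallest at
$w=x$, so $J(x)^\top e=0$. Together with \eqref{jac} and $h=R(x)-R(z)$, this
yields
\begin{align*}
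 h-P_z(y-z)&=(I_m-P_z)h-P_ze\\
 &=(I_m-P_z)\big[R(x)-R(z)-J(z)h\big]\\
 &\quad+P_z\big[J(x)-J(z)\big]^\top e .
\end{align*}
The first bracket equals $\int_0^1[J(z+th)-J(z)]h\,dt$. Orthogonal
projections do not increase norms, so by \eqref{lip} and \eqref{crude} the
right-hand side has norm at most
\[
 \tfrac12K\|h\|^2+K\|h\|\,\|e\|\le 2K\,\|y-z\|\,\|h\| .
\]
This is \eqref{key}. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor-main}.}
(a) Setting $z=x$ in \eqref{key} shows that every optimal solution is
stationary. Now fix an optimal solution $x$ and let $z\in\cM\cap B$ be any
stationary point. Since $\|y-z\|\le3\eta$, inequality \eqref{key} gives
$\|x-z\|\le6K\eta\|x-z\|$. As $6K\eta<1$, we get $z=x$.

(b) Set $z=x_0$ in \eqref{key} and \eqref{crude}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th-main}.}
By \eqref{model} and the independence of the noise components,
\[
 Z_N:=N^{1/2}(\hat y-x_0)\Rightarrow Z\sim\N(\gamma,\sigma^2I_m).
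\]
In particular $Z_N$ is bounded in probability, so the event
$\|\hat y-x_0\|\le\eta$ has probability tending to one. On this event
Corollary \ref{cor-main} gives a unique solution $\hat x$, which proves (i),
and
\begin{equation}\label{err}
\begin{split}
 \|N^{1/2}e-(I_m-P)Z_N\|&=\|N^{1/2}(\hat x-x_0)-PZ_N\|\\
 &\le 4KN^{-1/2}\|Z_N\|^2 .
\end{split}
\end{equation}
The bound tends to zero in probability. By Slutsky's theorem and the
continuous mapping theorem,
\begin{gather*}
 N^{1/2}(\hat x-x_0)\Rightarrow PZ,\qquad
 N^{1/2}e\Rightarrow(I_m-P)Z,\\
 T_N\Rightarrow\sigma^{-2}\|(I_m-P)Z\|^2 .
\end{gather*}
The first two limits are (iii) and (iv). In an orthonormal basis of
$\T_\cM(x_0)^\perp$, the vector $\sigma^{-1}(I_m-P)Z$ has law
$\N(\mu,I_{m-\ccr})$ with $\|\mu\|^2=\delta$, so the third limit is (ii).
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th-nest}.}
A bound of the form \eqref{err} holds for each of the two manifolds, with the
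same $Z_N$. Hence, jointly,
\[
 (T_N,T'_N)\Rightarrow
 \sigma^{-2}\big(\|(I_m-P)Z\|^2,\;\|(I_m-P')Z\|^2\big),
\]
and (i) follows as above. Curves in $\cM'$ are curves in $\cM$, so
$\T_{\cM'}(x_0)\subset\T_\cM(x_0)$. Therefore
\[
 I_m-P'=(I_m-P)+(P-P')
\]
is a sum of orthogonal projections onto mutually orthogonal spaces, of
dimensions $m-\ccr$ and $\ccr-\ccr'$. By Pythagoras' theorem the limit of
$T'_N-T_N$ is $\sigma^{-2}\|(P-P')Z\|^2$, and
$\sigma^{-2}\|(P-P')\gamma\|^2=\delta'-\delta$. This gives (ii). The jointly
Gaussian vectors $(P-P')Z$ and $(I_m-P)Z$ are uncorrelated, hence
independent, which gives (iii). \qed

\end{document}
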